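# On the Exact Worst-Case Rate of the Modified Perry-Shanno Method in Three or More Variables and the Solvability of Its Line Search on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wu and Yuan added the term $\min\{\varepsilon_1,\|g_k\|^\mu\}t_k^2\|d_k\|^4$, $\mu>1$, to the decrease required by the weak Wolfe-Powell line search. They showed that the Perry-Shanno method then satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz. We determine the worst case of this theorem, over such functions and over the acceptable steplengths, in every dimension $n\ge3$. The gradient norms can eventually stay above a positive nonincreasing sequence $\{\xi_k\}$ if and only if $\sum\xi_k^{\mu+4}<\infty$. The iteration complexity is $\Theta(\varepsilon^{-(\mu+4)})$, and $\liminf$ cannot be replaced by $\lim$. We also consider convex functions of $n\ge2$ variables with Lipschitz gradients and bounded level sets. On this class, a small problem-dependent $\varepsilon_1$ guarantees that the line search is always solvable if and only if $\mu\ge3$.

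**Keywords:** Memoryless Quasi-Newton Method, Nonconvex Optimization, Worst-Case Complexity, Line Search

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. We are concerned with the problem

$$\min\{f(x)\mid x\in R^n\}.\tag{1.1}$$

The memoryless quasi-Newton method of Perry [1] and Shanno [2] computes

$$x_{k+1}=x_k+t_kd_k,\tag{1.2}$$

$$d_1=-g_1,\qquad d_{k+1}=-H_{k+1}g_{k+1},\tag{1.3}$$

where $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$H_{k+1}=\frac{y_k^Ts_k}{\|y_k\|^2}I+2\frac{s_ks_k^T}{y_k^Ts_k}-\frac{s_ky_k^T+y_ks_k^T}{\|y_k\|^2}.\tag{1.4}$$

Methods of this kind can fail on nonconvex functions. Cycling examples were given by Powell [3] and Dai [4], and Diao [5] recently gave an unbounded nonconvergent orbit for every choice of the Wolfe constants. On the positive side, Han, Liu and Yin [6] obtained global convergence of (1.2)-(1.4) when $\|s_k\|\to0$. Huang, Wu and Yuan [7] replaced this hypothesis by the modified weak Wolfe-Powell (MWWP) conditions

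$$f(x_k+t_kd_k)-f(x_k)\le\delta t_kg_k^Td_k-\rho(\|g_k\|)\,t_k^2\|d_k\|^4,\tag{1.5}$$

$$g(x_k+t_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{1.6}$$

where $\rho(z)=\min\{\varepsilon_1,z^\mu\}$. Throughout, $0<\delta<\sigma<1$, $0<\varepsilon_1<1$ and $\mu>1$. They proved that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz on it. They recommend a large $\mu$ and compute with $\mu=10$. Their proof gives no rate, and it presupposes that (1.5) and (1.6) have a common solution.

Our aim is to find how far this theorem can be improved. We obtain three answers.

1. Under the assumptions of [7], every infinite run satisfies $\sum_k\min_{j\le k}\|g_j\|^{\mu+4}<\infty$. For $n\ge3$, every rate allowed by this condition is an eventual lower bound for some run on a single function. The worst-case complexity is $\Theta(\varepsilon^{-(\mu+4)})$, which is $\Theta(\varepsilon^{-14})$ for $\mu=10$.
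2. For $n\ge3$, the same assumptions allow $\limsup\|g_k\|>0$.
3. For convex functions with Lipschitz gradients and bounded level sets, $n\ge2$, solvability of the line search can be ensured by a small problem-dependent $\varepsilon_1$ exactly when $\mu\ge3$.

The theorem of [7] covers every choice of acceptable steplengths, and our examples use one such choice. They are not statements about a particular line search code.

For comparison, steepest descent needs $O(\varepsilon^{-2})$ iterations. Cartis, Gould and Toint [8] showed that this exponent is sharp, and Gratton, Sim and Toint [9] refined the bound to $o(\varepsilon^{-2})$ on a fixed function. We know of no earlier rate, lower bound or solvability threshold for the method of [7].

Several earlier ideas enter the proofs. The upper bound is a quantitative form of the trace argument in [7]. The lower bound uses a finite part of the zigzag orbit of [5], followed by a nearly collinear cycle in the spirit of [3,4]. Those cycles contract geometrically, so their decrease per step soon violates (1.5). Our main new ingredient is a cycle that drifts without contracting. We arrange copies of it in a bounded region by the idea behind Whitney's function that is not constant on its critical set [10], which Ríos-Zertuche [11] applied to subgradient methods. Mascarenhas [12] used extension theorems to build quasi-Newton counterexamples.

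Section 2 states the algorithm and two elementary lemmas. Section 3 determines the rate of convergence, and Section 4 treats the solvability of the line search.

## 2. Algorithm

The method of [7] is the following.

**Algorithm 1** (Modified Perry-Shanno method)

Step 0: Choose $x_1\in R^n$ and put $k=1$.

Step 1: Stop if $g_k=0$. Otherwise compute $d_k$ from (1.3) and (1.4).

Step 2: Choose any $t_k>0$ for which (1.5) and (1.6) hold.

Step 3: Compute $x_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

A *run* is a finite or infinite sequence generated in this way. It *breaks down* at $x_k$ if $g_k\ne0$ and Step 2 has no solution. Note that $t_k^2\|d_k\|^4=\|s_k\|^2\|d_k\|^2$. We write

$$f_k=f(x_k),\qquad G_k=\|g_k\|,\qquad p_k=-g_k^Td_k/\|d_k\|.$$

Condition (1.6) gives

$$y_k^Ts_k\ge-(1-\sigma)g_k^Ts_k=(1-\sigma)p_k\|s_k\|.\tag{2.1}$$

The next two lemmas are standard computations. With (2.1), the first shows inductively that every $d_k$ is a descent direction.

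**Lemma 2.1** If $y_k^Ts_k>0$ and $g_{k+1}\ne0$, then

$$-g_{k+1}^Td_{k+1}\ge\frac{y_k^Ts_k}{2\|y_k\|^2}G_{k+1}^2,\qquad p_{k+1}\ge\frac{y_k^Ts_k}{\|y_k\|\|s_k\|}G_{k+1},\qquad\|d_{k+1}\|\le\frac{2\|s_k\|^2}{y_k^Ts_k}p_{k+1}.\tag{2.2}$$

Moreover $H_{k+1}y_k=s_k$, and $H_{k+1}=(\|s_k\|/\|y_k\|)I$ if $y_k$ is parallel to $s_k$.

**Proof.** We drop the indices. The last two assertions follow directly from (1.4). Let $\theta$ be the angle between $s$ and $y$. On a plane containing both vectors, $H$ has trace $2\|s\|^2/y^Ts$ and determinant $\|s\|^2/\|y\|^2$. Its eigenvalues there are $\lambda_\pm=(1\pm\sin\theta)\|s\|^2/y^Ts$. All other eigenvalues equal $y^Ts/\|y\|^2=(1+\sin\theta)\lambda_-\in[\lambda_-,\lambda_+]$. This gives the first inequality.

Since $(\lambda_+I-H)(H-\lambda_-I)$ is positive semidefinite,

$$\|d\|^2+\frac{\|s\|^2}{\|y\|^2}G^2\le\frac{2\|s\|^2}{y^Ts}\,p\|d\|.$$

The left side is at least $2\|d\|\|s\|G/\|y\|$ and at least $\|d\|^2$, which gives the other two. ∎

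**Lemma 2.2** If in addition $g_{k+1}^Ts_k=0$, then

$$d_{k+1}=\frac{(y_k^Tg_{k+1})s_k-(y_k^Ts_k)g_{k+1}}{\|y_k\|^2},\qquad\|d_{k+1}\|\le\frac{G_{k+1}}{\|y_k\|}\|s_k\|.\tag{2.3}$$

Furthermore, $d_{k+1}$ is a positive multiple of every $u\in\mathrm{span}\{s_k,g_{k+1}\}$ with $y_k^Tu=0$ and $g_{k+1}^Tu<0$.

**Proof.** The formula follows from (1.4). The bound is Bessel's inequality for $y_k$ and the orthogonal pair $s_k,g_{k+1}$. Since $y_k^Ts_k>0$, the vectors of the span that are orthogonal to $y_k$ form a line. Both $d_{k+1}$ and $u$ are descent directions on this line. ∎

## 3. Rate of Global Convergence

We use the two assumptions of [7].

**Assumption A.** The set $\Omega=\{x\mid f(x)\le f(x_1)\}$ is bounded.

**Assumption B.** For some $L>0$ and all $x,x'\in\Omega$, $\|g(x)-g(x')\|\le L\|x-x'\|$.

Let $f_{\min}$ denote the minimum value of $f$. We begin with the upper bound.

**Lemma 3.1** Let Assumptions A and B hold, and let a run complete $N$ steps. If $\xi_1\ge\dots\ge\xi_N>0$ and $\xi_k\le G_k$ for $k\le N$, then

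$$\sum_{k=1}^N\rho(\xi_k)\xi_k^4\le\frac{4L^4(f_1-f_{\min})}{(1-\sigma)^2}+\Lambda\rho(\xi_1)\xi_1^4,\qquad\Lambda=\max\{0,-2\ln(2L)\}.\tag{3.1}$$

**Proof.** Put

$$\beta_k=\frac{G_k^2}{-g_k^Td_k},\qquad R_k=\frac{2L^2t_k\|d_k\|^2}{(1-\sigma)G_k^2}.$$

By (2.1), (2.2) and $\|y_k\|\le L\|s_k\|$,

$$R_k\beta_k\ge\frac{2L^2\|s_k\|^2}{y_k^Ts_k}\ge\max\{\beta_{k+1},2L\}.$$

Since $\beta_1=1$, we get $R_1\cdots R_j\ge\beta_jR_j\ge2L$ for all $j\le N$. The inequality $R^2-1\ge2\ln R$ then gives $\sum_{k\le j}(R_k^2-1)\ge-\Lambda$. The weights $w_k=\rho(\xi_k)\xi_k^4$ are nonincreasing, so summation by parts yields

$$\sum_{k\le N}w_k\le\sum_{k\le N}w_kR_k^2+\Lambda w_1.$$

Finally, (1.5) implies $w_kR_k^2\le4L^4(1-\sigma)^{-2}(f_k-f_{k+1})$. ∎

For the lower bound we prescribe the data $(x_k,g_k,f_k)$ first and obtain $f$ from Whitney's extension theorem [13,14], in the following form. If distinct points $x_k\in R^3$ carry data satisfying

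$$\|g_k-g_l\|\le M\|x_k-x_l\|,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le M\|x_k-x_l\|^2\tag{3.2}$$

for all $k,l$, then some $F:R^3\to R$ has these values and gradients, and $\nabla F$ is Lipschitz with a constant at most an absolute multiple of $M$.

A *chain* consists of vertices $x_k\in R^3$ and numbers $G_k>0$ $(k\ge1)$, together with unit vectors $u_k$ $(k\ge0)$. Each step $s_k$ is a positive multiple of $u_k$, and the angle $\psi_k$ between $u_{k-1}$ and $u_k$ lies in $(0,\pi)$. We put

$$n_k=\frac{u_k-\cos\psi_k\,u_{k-1}}{\sin\psi_k},\qquad g_k=-G_kn_k,$$

and we require that

$$G_{k+1}\sin\psi_{k+1}=G_k\,n_k^Tu_{k+1}.\tag{3.3}$$

In a chain,

$$g_{k+1}^Ts_k=0,\qquad y_k^Ts_k=-g_k^Ts_k=G_k\|s_k\|\sin\psi_k,\tag{3.4}$$

and (3.3) says that $y_k^Tu_{k+1}=0$. By Lemma 2.2, $d_{k+1}$ is a positive multiple of $u_{k+1}$.

We call a vertex *square* if $\psi_k=\pi/2$, in which case $n_k=u_k$. A chain that starts at a square vertex therefore obeys (1.2)-(1.4) and (1.6), whatever its step lengths. Two chains can be joined, after an isometry, at vertices with the same $\psi$ and the same $G$.

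Below, $c$ and $C$ denote positive constants that may change from line to line. The next lemma gives the drifting cycle.

**Lemma 3.2** There are $r>\delta$ and $\psi_*,c,C>0$, depending only on $\delta$, such that for each $\psi\in(0,\psi_*]$ some chain $x_1,\dots,x_J$ has the following properties.

(i) $c/\psi\le J\le C/\psi$, $\psi_1=\psi_J=\psi$, $u_J=u_1$, $G_1=1$ and $0.9\le G_J\le1.1$.

(ii) Its diameter is at most $3$, and all $G_j$, $\|s_j\|$, $\|y_j\|$ and $\psi^{-1}\sin\psi_j$ lie in $[c,C]$.

(iii) The values defined by $f_{j+1}=f_j+rg_j^Ts_j$ satisfy (3.2) with $M=C$.

**Proof.** Fix $\tau\in(0,1/2)$ with $\delta(1+\tau)<1$. For small $\alpha>0$, define $\zeta>0$ and $Z=1+\zeta^2$ by

$$(\alpha^2+\zeta^2)Z^2=2\alpha(1-\alpha^2).$$

Then $\zeta^2/\alpha\to2$ as $\alpha\to0$. Put

$$h_0=(\alpha,\zeta),\qquad h_1=(-1,\zeta),\qquad h_2=(1,\zeta),$$

$$w_0=\frac{Z^2}{\alpha(1-\alpha)}h_0,\qquad w_1=2h_1,\qquad w_2=Zh_2,$$

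$$a_0=-1,\qquad a_1=-1+\tau,\qquad a_2=\frac{2a_1}{Z}+\frac{Z}{1-\alpha},\qquad e_0=e_1=e_2=1.$$

Extend these to all integers by $h_{j+3}=h_j$, $w_{j+3}=w_j$, $a_{j+3}=-a_j$ and $e_{j+3}=-e_j$. The products $h_j^Tw_j$ for $j=0,1,2$ are $2(1+\alpha)$, $2Z$ and $Z^2$. Substitution gives

$$(h_{j+1}-h_j)^Tw_{j+1}=e_je_{j+1}h_j^Tw_j,\tag{3.5}$$

$$-2\sum_{j=0}^2a_jw_j=(0,V),\qquad V=2\zeta\Big(\frac{Z^2}{\alpha(1-\alpha)}-2a_1-Za_2\Big).\tag{3.6}$$

Let $W=\sum_{j=0}^5|a_{j+1}-a_j|\,h_j^Tw_j$. As $\alpha\to0$ we have $a_2\to-1+2\tau$, $\zeta V\to4$ and $W\to4(1+\tau)$. Fix $\alpha$ so small that $a_0<a_1<a_2<0$ and

$$r:=\zeta V/W>\delta.$$

Then $a_0,\dots,a_5$ are distinct, and $a_{j+1}-a_j$ has sign $e_j$.

Define $b_j,z_j\in R^2$ by $b_{-1}=z_0=0$ and

$$b_j=b_{j-1}+e_jw_j,\qquad z_{j+1}=z_j+(a_{j+1}-a_j)b_j.$$

The sequence $b_j$ has period $6$. Summation by parts and (3.6) give $z_{j+6}=z_j+(0,V)$. For small $\eta>0$, put $x_j=(a_j,\eta z_j)\in R^3$, so that

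$$x_{j+6}=x_j+(0,0,\eta V).\tag{3.7}$$

The quantities $u_j,\psi_j,n_j$ of this polygon have period $6$, and

$$u_j=e_j(1,\eta b_j)+O(\eta^2),\qquad\cos\psi_j=e_{j-1}e_j+O(\eta^2),\qquad\sin\psi_j\,n_j=\eta(0,w_j)+O(\eta^2).$$

In particular $\psi_1=\eta\|w_1\|+O(\eta^2)$. By continuity we can choose $\eta$, comparable to $\psi$, with $\psi_1=\psi$.

Let $\hat h_j=\|h_j\|n_j=(0,h_j)+O(\eta)$. Then $\hat h_j^Tu_j=\eta h_j^Tw_j+O(\eta^2)$. From $u_{j+1}=\cos\psi_{j+1}u_j+\sin\psi_{j+1}n_{j+1}$ and (3.5),

$$\hat h_j^Tu_{j+1}=\eta\,(e_je_{j+1}h_j^Tw_j+h_j^Tw_{j+1})+O(\eta^2)=\eta h_{j+1}^Tw_{j+1}+O(\eta^2).$$

Hence (3.3) and $G_1=1$ determine gradients $g_j=-\Gamma_j\hat h_j$ with $\Gamma_{j+1}/\Gamma_j=1+O(\eta)$. Take $J=1+6\lfloor c'/\eta\rfloor$, with a constant $c'>0$ so small that $0.9\le\Gamma_j/\Gamma_1\le1.1$ and $\eta\|z_j\|\le1$ for $1\le j\le J$. Since $h_{j+1}\neq h_j$, both (i) and (ii) follow.

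The values $f_j$ vary by $O(J\eta)=O(1)$. Vertices whose indices are not congruent modulo $6$ are at distance at least $c$, so (3.2) holds for them. Now let $l=j+6i$ with $i\ge1$. Then $\|x_l-x_j\|=i\eta V$, and $\Gamma_k=\Gamma_j+O(i\eta)$ for $j\le k\le l$. Therefore $g_l-g_j=O(i\eta)$, and

$$f_l-f_j=-i\eta rW\Gamma_j+O(i^2\eta^2),\qquad g_j^T(x_l-x_j)=-i\eta\zeta V\Gamma_j+O(i\eta^2).$$

The leading terms agree because $rW=\zeta V$. This proves (3.2) for $(j,l)$, and the bound on $g_l-g_j$ then gives it for $(l,j)$. ∎

The following map determines where the copies of the cycle are placed.

**Lemma 3.3** Let $\gamma=\log_8(5/2)<1/2$. There is a map $\Phi:[0,1)\to[0,2/3]^3$ such that $\Phi(T)\to0$ as $T\to0$ and

$$\|\Phi(T)-\Phi(T')\|\ge\tfrac2{15}|T-T'|^\gamma.$$

**Proof.** Identify the eight digits in base $8$ with the points of $\{0,1\}^3$. If $T$ has digits $v_1,v_2,\dots$, put $\Phi(T)=\sum_l(2/5)^lv_l$. Suppose that the digits of $T$ and $T'$ first differ at place $l$. Then $|T-T'|\le8^{1-l}$, and the images differ in some coordinate by at least $(2/5)^l(1-2/3)$. ∎

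Scaled by a factor $\omega$, the cycle decreases $f$ by about $\psi\omega^2$ per step, while the last term of (1.5) is about $\omega^{\mu+4}$. We can thus take $\psi$ of order $\omega^{\mu+2}$, and spend about $\omega^{-(\mu+2)}$ steps on a decrease of order $\omega^2$. We now join infinitely many such cycles.

**Lemma 3.4** There are $\omega_*,c_0,C_0>0$, depending only on $\delta$ and $\mu$, with the following property. Let $0<\omega_1\le\omega_*$, $\omega_{i+1}\in\{\omega_i,\omega_i/2\}$ and $\sum\omega_i^2<1$. Then there are $f:R^3\to R$ and an infinite run such that:

(i) $g$ is $C_0$-Lipschitz, $\Omega\subset\{\|x\|\le5\}$ and $f_1-f_{\min}\le C_0$;

(ii) the run splits into consecutive blocks, and block $i$ has at least $c_0\omega_i^{-(\mu+2)}$ iterates, all with $G_k\ge c_0\omega_i$;

(iii) $g_{k+1}^Td_k=0$ for all $k$, and $\limsup G_k=1$.

**Proof.** A constant $K\ge1$ is fixed in Part 4, and $\omega_*$ is then taken small. In particular $K\omega^{\mu+2}\le\min\{\omega^3,\psi_*\}$ for $\omega\le\omega_*$. The constants $c,C$ do not depend on $K$. Put

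$$T_i=\sum_{j\ge i}\omega_j^2,\qquad Q_i=\Phi(T_i)+(-1)^i(2,0,0).$$

*Part 1: the blocks.* Write $\omega=\omega_i$. Block $i$ starts at a square vertex $P_i$ with $\|P_i-Q_i\|\le1/20$ and gradient norm $G\in[0.45\omega,1.1\omega]$. For $i=1$ we take $P_1=Q_1$ and $G=\omega$. Put $\ell=\|Q_{i+1}-P_i\|\in[3,6]$ and $\bar u=(Q_{i+1}-P_i)/\ell$. The block has four phases.

(a) *Turning.* Consider a square vertex with outgoing direction $u$. Let $v$ be any unit vector with $u^Tv=-1/2$, and let $\phi\in[0.9,1.5]$. Define the acute angle $\chi$ by $\cot^2\chi=2\phi$. Since $\cos\chi\le\sqrt3/2$, there is a unit vector $u'\perp v$ with $u^Tu'=\cos\chi$. Use $u'$ and $v$ as the next two directions. By (3.3), the gradient norm is multiplied first by $\cot\chi$ and then by $\frac12\cot\chi$. After two steps we are again at a square vertex, the direction has turned by $2\pi/3$, and the gradient norm has been multiplied by $\phi$.

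Three such turns reach any direction. Indeed, one turn comes within $2\pi/3$ of it, and two turns join any directions at an angle of at most $2\pi/3$. We make three turns with $\phi=(\omega/G)^{1/3}$ and step lengths $\omega,2\omega,\dots,32\omega$. We end at a square vertex with gradient norm $\omega$ and a direction at angle $\pi/6$ to $\bar u$.

(b) *Zigzag* (the orbit of [5]). In the plane of these two directions, use the directions at signed angles $(-1/2)^j\pi/6$ from $\bar u$, $j=0,1,\dots$, with steps of length $100\omega$. The angles at the vertices are $2^{-j}\pi/2$. Since $n_k^Tu_{k+1}=\sin(\psi_k-\psi_{k+1})=\sin\psi_{k+1}$, the gradient norm remains $\omega$. Stop at the first vertex whose angle $\psi$ is at most $K\omega^{\mu+2}$. Then

$$\tfrac12K\omega^{\mu+2}<\psi\le K\omega^{\mu+2}\le\omega^3,\tag{3.8}$$

and at most $C\ln(1/\omega)$ steps have been made.

(c) *Cycle.* At this vertex attach the chain of Lemma 3.2, with lengths and gradients multiplied by $\omega$. Its final direction makes the angle $\psi/3$ with $\bar u$.

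(d) *Jump.* From the last vertex $x_k$ of the cycle, make a step of length $\ell$ and call the new vertex $P_{i+1}$. Choose $u_{k+1}\perp u_k$ with $n_k^Tu_{k+1}=1/2$. Then $P_{i+1}$ is square, and $G_{k+1}=G_k/2\in[0.45\omega_{i+1},1.1\omega_{i+1}]$.

In every phase $\|y_k\|\ge cG_{k+1}$. This follows in (a) from $\|y_k\|\ge G_k\sin\psi_k\ge G_k/2$, in (b) from $n_k^Tn_{k+1}\le0$, in (c) from Lemma 3.2, and in (d) from $G_k=2G_{k+1}$. Hence (2.3) gives

$$\|d_{k+1}\|\le C\|s_k\|.\tag{3.9}$$

*Part 2: interrupted jumps.* In blocks $i_1<i_2<\cdots$, to be chosen in Part 5, we split the jump into three steps. Given a unit vector $n_{k+1}\perp u_k$ and a positive number $G_{k+1}>G_kn_k^Tn_{k+1}$, condition (3.3) holds for the acute angle defined by

$$\tan\psi_{k+1}=\frac{G_k\sin\psi_k}{G_{k+1}-G_kn_k^Tn_{k+1}}.\tag{3.10}$$

In block $i_l$, stop the jump from $x_k$ at the point $x_{k+1}$ whose first coordinate is $2^{-l}$. Put $G_{k+1}=1$, and let $n_{k+1}$ be the normalized projection of $(0,0,1)$ on $u_k^\perp$. Then $\psi_{k+1}\le C\omega^4$ by (3.8) and (3.10), and $\|d_{k+1}\|\le C$ by (2.3).

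Next make a step of length $\omega$. Put $G_{k+2}=1$ and choose $n_{k+2}\perp u_{k+1}$ with $n_{k+1}^Tn_{k+2}=1-\omega^2$. This is possible because $\cos\psi_{k+1}\ge1-\omega^2$. Then $\psi_{k+2}\le C\omega^2$, and

$$\|y_{k+1}\|^2=2\omega^2,\qquad y_{k+1}^Tg_{k+2}=\omega^2,\qquad y_{k+1}^Ts_{k+1}\le C\omega^5.$$

The formula in (2.3) gives $\|d_{k+2}\|\le\omega$.

The third step brings the total length to $\ell$ and ends at $P_{i+1}$. Choose $u_{k+3}\perp u_{k+2}$ with $n_{k+2}^Tu_{k+3}=\omega/2$. Then $P_{i+1}$ is square, $G_{k+3}=\omega/2$ and $\|d_{k+3}\|\le C$.

We call $x_{k+1}$ and $x_{k+2}$ *extra* vertices, and all others *regular*. The regular vertices of block $i$ have $c\omega_i\le G_k\le C\omega_i$.

*Part 3: location.* The regular vertices of block $i$ are within $C\omega\ln(1/\omega)$ of $P_i$, and every direction in its jump is within $C\omega^2$ of $\bar u$. Since $P_i+\ell\bar u=Q_{i+1}$, we get $\|P_{i+1}-Q_{i+1}\|\le C\omega\ln(1/\omega)\le1/20$. Thus the construction continues indefinitely, and the errors do not accumulate. As $\omega_{i-1}\le2\omega_i$, each regular vertex of block $i$ satisfies

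$$\|x_k-Q_i\|\le C\omega_i\ln(1/\omega_i).\tag{3.11}$$

*Part 4: function values.* Put $f_1=0$. On the first step of a block and on the steps of its jump, define

$$f_{k+1}=f_k+rg_k^Ts_k-\|s_k\|^2\|d_k\|^2.$$

Then (1.5) holds because $r>\delta$ and $\rho<1$. On these steps, one of $\|s_k\|$ and $\|d_k\|$ is at most $C\omega$ and the other is at most $C$. Also $-g_k^Ts_k\le C\omega^2$ by (3.4). So the decrease is at most $C\omega^2$.

On all other steps, define $f_{k+1}=f_k+rg_k^Ts_k$. By (3.9), (3.4) and (3.8),

$$\rho(G_k)\|s_k\|^2\|d_k\|^2\le C\omega^{\mu+4},\qquad-(r-\delta)g_k^Ts_k\ge c\psi\omega^2\ge\tfrac12cK\omega^{\mu+4}.$$

We fix $K$ so large that (1.5) follows.

The zigzag angles have a bounded sum, and $J\psi\le C$. Hence the total decrease in block $i$ is at most $C\omega_i^2$. In particular $f_k$ has a limit $f_\infty$, and $0\le f_k-f_\infty\le CT_i$ in block $i$.

*Part 5: extension.* We verify (3.2) with $M=C$. It holds for every pair with

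$$G_k+G_l\le C\|x_k-x_l\|,\qquad|f_k-f_l|\le C\|x_k-x_l\|^2.\tag{3.12}$$

Two vertices of one cycle are covered by Lemma 3.2, since (3.2) is invariant under our scaling. Any other two regular vertices of one block are at least $\omega$ apart. Indeed, the lengths in (a) double and have sum $63\omega$, each zigzag step advances more than $86\omega$ along $\bar u$, and the cycle has diameter at most $3\omega$. So (3.12) holds for these pairs.

Next take regular vertices in blocks $i<j$, and put $T=T_i-T_j\in[\omega_i^2,1)$. We have $\|Q_i-Q_j\|\ge\frac2{15}T^\gamma$, by Lemma 3.3 if $j-i$ is even and trivially otherwise. Since $T^\gamma\ge\omega_i^{2\gamma}$ and $2\gamma<1$, (3.11) shows for small $\omega_*$ that the distance between the vertices is at least $T^\gamma/15\ge T^{1/2}/15$. Their gradient norms are at most $CT^{1/2}$, and their values differ by at most $C(T+\omega_j^2)\le2CT$. Again (3.12) holds.

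A regular vertex and an extra vertex are at distance at least $1/2$, so they also satisfy (3.12). The two extra vertices of one block are at distance $\omega$, and (3.2) follows from Parts 2 and 4.

It remains to compare extra vertices of different blocks. For fixed $l$, the positions, gradients and values at the extra vertices of block $i_l$ tend, as $i_l\to\infty$, to

$$(2^{-l},0,0),\qquad(0,0,-1),\qquad f_\infty.$$

This follows from $\Phi(T_i)\to0$ and the estimates above, which are uniform in the choice of the other interrupted blocks. Choose $i_l$ so large that these errors are at most $4^{-l}/10$. Extra vertices of blocks $i_l$ and $i_{l'}$, $l<l'$, are then at distance at least $2^{-l-2}$, while both left sides in (3.2) are at most $4^{-l}$. This completes the verification.

Let $F$ be the extension. All vertices lie in $\{\|x\|<4\}$. Take a smooth cutoff $\varphi$ equal to $1$ on this ball and to $0$ outside $\{\|x\|\le5\}$, and put

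$$f(x)=\varphi(x)F(x)+(\max\{\|x\|-4,0\})^2.$$

Then (i) holds, and the chain is a run of Algorithm 1 on $f$. Property (ii) follows from $J\ge c/\psi$ and (3.8). Property (iii) follows from (3.4) and Part 2. ∎

**Theorem 3.1** Let $n\ge3$.

(a) Let $\{\xi_k\}$ be positive and nonincreasing. There exist a function satisfying Assumptions A and B and an infinite run with $\|g_k\|\ge\xi_k$ for all large $k$ if and only if

$$\sum_{k=1}^\infty\xi_k^{\mu+4}<\infty.\tag{3.13}$$

(b) Fix a sufficiently large $C_0$, and consider all problems in $R^n$ that obey the bounds in Lemma 3.4(i). The largest number of steps that a run can make before $\|g_k\|<\varepsilon$ is $\Theta(\varepsilon^{-(\mu+4)})$ as $\varepsilon\to0$.

(c) The slow runs in (a) and (b) can be chosen with $g_{k+1}^Td_k=0$ for all $k$ and with $\limsup\|g_k\|=1$.

**Proof.** Apply (3.1) to $m_k=\min_{j\le k}G_j$. For an infinite run this gives $m_k\to0$ and $\sum m_k^{\mu+4}<\infty$. If $G_k\ge\xi_k$ for $k\ge k_0$, then $m_k\ge\min\{m_{k_0},\xi_k\}$. So $m_k\ge\xi_k$ for large $k$, and (3.13) is necessary. Applying (3.1) to the constant sequence $\varepsilon$ gives the upper bound in (b).

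For the examples it suffices to take $n=3$, since we may add the squares of any further variables to $f$. Assume (3.13), and let $N_j$ be the number of indices $k$ with $\xi_k>c_02^{-j-1}$. Exchanging the order of summation gives

$$\sum_{j\ge1}N_j2^{-j(\mu+4)}\le C\sum_k\xi_k^{\mu+4}<\infty.$$

For $j=j_0,j_0+1,\dots$, use $B_j=1+\lfloor N_j2^{-j(\mu+2)}/c_0\rfloor$ blocks of scale $2^{-j}$. Since $\sum B_j4^{-j}<\infty$, Lemma 3.4 applies when $j_0$ is large. The blocks of scale $2^{-j}$ contain at least $N_j$ iterates. Hence each iterate of scale $2^{-j-1}$ has $k>N_j$, and so $\xi_k\le c_02^{-j-1}\le G_k$. This proves (a).

For (b), use $\lfloor1/(2\omega^2)\rfloor$ blocks of scale $\omega=\varepsilon/c_0$, and halve the scale at each later block. At least $c\varepsilon^{-(\mu+4)}$ initial iterates then have $G_k\ge\varepsilon$. Part (c) is Lemma 3.4(iii). ∎

**Remark:** Every infinite run under Assumptions A and B has $m_k=o(k^{-1/(\mu+4)})$, while some run has $\|g_k\|\ge(k\ln^2k)^{-1/(\mu+4)}$ for all large $k$. By (c), replacing (1.6) by the strong Wolfe condition changes none of these conclusions. We do not determine the rate for $n=2$ or for smoother functions.

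## 4. Solvability of the Line Search

We now ask when Step 2 can be carried out on convex problems.

**Assumption C.** The function $f$ is convex, its level sets are bounded, and $g$ is $L$-Lipschitz on $R^n$.

**Lemma 4.1** Let Assumption C hold, and let $\Omega_0$ be a level set of diameter $D>0$. There is a constant $C_1$, depending only on $L$, $D$ and $\sigma$, such that

$$\|d_k\|\le C_1p_k/G_k^2\tag{4.1}$$

at every nonstationary iterate of every run starting in $\Omega_0$.

**Proof.** Put $a=(1-\sigma)/(4LD)$. We prove by induction that $p_k\ge aG_k^2$. Since $\Omega_0$ contains a minimizer, $G_1\le LD$. As $\|d_1\|=p_1=G_1$, both this claim and (4.1) hold for $k=1$.

Suppose that $p_k\ge aG_k^2$. Assumption C gives $\|y_k\|^2\le Ly_k^Ts_k$. With (2.1), $\|s_k\|\le D$ and $G_{k+1}\le2\max\{G_k,\|y_k\|\}$, we obtain

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge\max\Big\{\frac{(1-\sigma)aG_k^2}{D},\frac{\|y_k\|^2}{LD^2}\Big\}\ge La^2G_{k+1}^2.$$

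By (2.2),

$$p_{k+1}\ge G_{k+1}\Big(\frac{y_k^Ts_k}{L\|s_k\|^2}\Big)^{1/2}\ge aG_{k+1}^2,\qquad\|d_{k+1}\|\le\frac{2p_{k+1}}{La^2G_{k+1}^2}.$$

This completes the induction and proves (4.1). ∎

For the counterexample we use the convex extension theorem of Azagra and Mudarra [15] (see also [16] for finite sets). Given any family of data $(x_i,g_i,f_i)$, put $l_i(x)=f_i+g_i^T(x-x_i)$. If for some $M>0$

$$\|g_i-g_j\|^2\le2M\big(f_j-l_i(x_j)\big)\quad\text{for all }i,j,\tag{4.2}$$

then a convex function with Lipschitz gradient has these values and gradients.

**Lemma 4.2** Put $q=\sigma/2$. For an integer $N\ge1$ and $\omega>0$, let $S=\omega q^{-N}$ and $m=2N+2$. There are data $(x_k,g_k,f_k)$, $1\le k\le m+1$, in the plane with the following properties, where $c$ and $C$ depend only on $\sigma$.

(i) For all $k$, $c\omega\le G_k\le C\omega$, $\|x_k\|\le CS$, $f_k\ge c\omega S$ and $l_k(0)\le-c\omega S$.

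(ii) For $k\le m$, the direction $d_k$ given by (1.3) is a positive multiple of $s_k$.

(iii) For $k<m$, $\|d_k\|\le CS$, $-g_k^Ts_k\ge\omega^2$, $f_{k+1}=f_k+\sigma g_k^Ts_k$ and $g_{k+1}^Ts_k\ge\sigma g_k^Ts_k$.

(iv) $\|d_m\|\ge cS^2/\omega$, $\|s_m\|\ge cS$ and $l_{m+1}=l_m$.

(v) Condition (4.2) holds with $M=C$.

**Proof.** Put $R=1+1/q$, $v_j=(1,-q^j)$ and $\nu_j=(q^j,1)$, so that $\nu_i^Tv_j=q^i-q^j$. For $1\le k<m$, define $s_k=\omega q^{-j}v_j$ with $j=\lfloor k/2\rfloor$. Put

$$g_1=-\omega(1/q-1)v_0,\qquad g_{2j}=-R\omega\nu_{j-1},\qquad g_{2j+1}=-\omega\nu_{j-1}\quad(1\le j\le N).$$

Let $g_m$ be the orthogonal projection of $g_{m-1}$ on the line spanned by $\nu_N$. Each number $\Delta_k=-g_k^Ts_k$, $k<m$, equals $1$, $2$ or $R$ times $\omega^2(1/q-1)$, so $\Delta_k\ge\omega^2$. Define $f_{k+1}=f_k-\sigma\Delta_k$. The origin and the additive constant are fixed below.

We first check the directions. For $1\le j\le N$, direct computation gives

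$$g_{2j}^Ts_{2j-1}=0,\qquad y_{2j-1}^Tv_j=0,\qquad g_{2j}^Tv_j<0,\qquad\|y_{2j-1}\|\ge(R-1)\omega.$$

By Lemma 2.2, $d_{2j}$ is a positive multiple of $v_j$ with norm at most $CS$. Since $g_{2j+1}=-qy_{2j}$, Lemma 2.1 gives $d_{2j+1}=qs_{2j}$. Finally, $y_{m-1}$ is parallel to $s_{m-1}$, with $\|y_{m-1}\|\le\omega q^{N-1}$ and $\|s_{m-1}\|\ge S$. By Lemma 2.1, $d_m$ is a positive multiple of $\nu_N$, and $\|d_m\|\ge cSq^{-N}=cS^2/\omega$.

Next we claim that

$$-g_i^Ts_k\ge\Delta_k\quad(i\le k<m),\qquad-g_i^Ts_k\le\Delta_k/R\quad(k<i\le m).\tag{4.3}$$

For $1\le j\le N$ we have

$$-g_{2j}^Tv_j=\omega(q^{j-2}-q^j)=\omega(1/q-1)(q^{j-1}+q^j).$$

The first expression is a lower bound for $-g_i^Tv_j$ when $2\le i<2j$, and the second is one when $i=1$. Since $g_{2j+1}=g_{2j}/R$, the first inequality in (4.3) follows. In the second, the left side is nonpositive except when $(k,i)=(2j,2j+1)$, where equality holds.

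As $1/R<\sigma/2$, the case $i=k+1$ completes (iii). Moreover, for distinct $i,j\le m$,

$$f_j-l_i(x_j)=\begin{cases}\sum_{k=i}^{j-1}(-g_i^Ts_k-\sigma\Delta_k),&i<j,\\[2pt]\sum_{k=j}^{i-1}(\sigma\Delta_k+g_i^Ts_k),&j<i.\end{cases}\tag{4.4}$$

By (4.3), every term is at least $c\omega^2$. This proves (4.2) for these pairs.

For $2\le i<m$ we have $(g_m-g_i)^T\nu_N=(g_{m-1}-g_i)^T\nu_N\ge0$, so $l_m-l_i$ is nondecreasing in the direction $\nu_N$. For $i=1$, the last term in (4.4) gives $l_m(x_m)-l_1(x_m)\ge(1-\sigma)\omega S$, and $\|g_m-g_1\|\le C\omega$. Hence, for a small constant $a>0$,

$$l_m-l_i\ge c\omega^2\quad\text{on the segment }[x_m,\,x_m+2aS\nu_N]\text{ for all }i<m.\tag{4.5}$$

Put $x_{m+1}=x_m+aS\nu_N$, $g_{m+1}=g_m$ and $f_{m+1}=l_m(x_{m+1})$. Then (ii) and (iv) hold, and (4.5) completes (v).

Translate the points so that $x_m+2aS\nu_N=0$, and add a constant to the values so that $l_m(x_{m+1}/2)=0$. Then $f_k\ge f_{m+1}\ge c\omega S$. By (4.5), $l_k(0)\le l_m(0)\le-c\omega S$. The remaining bounds in (i) follow from the definitions. ∎

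**Theorem 4.1** Let $n\ge2$.

(a) Suppose that $\mu\ge3$. For every $f$ satisfying Assumption C and every level set $\Omega_0$, there is $\bar\varepsilon>0$ such that no run with $x_1\in\Omega_0$ and $\varepsilon_1\le\bar\varepsilon$ breaks down.

(b) Suppose that $1<\mu<3$. There is a single $f$ satisfying Assumption C such that, for every $\varepsilon_1\in(0,1)$, some runs starting arbitrarily close to a minimizer break down.

**Proof.** (a) Let $g_k\ne0$, and let $t$ be the smallest positive number for which (1.6) is an equality. It exists because $f$ is bounded below. With $s=td_k$ and $X^*$ the set of minimizers,

$$\sigma p_k\|s\|\le f_k-f(x_k+s)\le f_k-f_{\min}\le G_k\,\mathrm{dist}(x_k,X^*).$$

By the first inequality, (1.5) holds if $\rho(G_k)\|s\|\|d_k\|^2/p_k\le\sigma-\delta$. By (4.1),

$$\frac{\rho(G_k)\|s\|\|d_k\|^2}{p_k}\le\frac{C_1^2}{\sigma}\cdot\frac{\rho(G_k)}{G_k^3}\,\mathrm{dist}(x_k,X^*).\tag{4.6}$$

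Since $\Omega_0$ is compact, $\mathrm{dist}(x,X^*)\to0$ as $\|g(x)\|\to0$ in $\Omega_0$. Also $\rho(G)\le G^3$ for $G\le1$. So there is $\bar G>0$, independent of $\varepsilon_1$, such that the right side of (4.6) is at most $\sigma-\delta$ when $G_k\le\bar G$. When $G_k>\bar G$, it is at most $C_1^2D\varepsilon_1/(\sigma\bar G^3)$, which is at most $\sigma-\delta$ for small $\varepsilon_1$.

(b) As before, it suffices to take $n=2$. Put $b=(3-\mu)/6$. Apply Lemma 4.2 with $\omega=q^{N/(1-b)}$, so that $S=\omega^b$, for a rapidly increasing sequence of integers $N$. Take the union of these data, and add the origin with value $0$ and gradient $0$.

Compare a point $x_i$ of scales $(\omega,S)$ with a point $x_j$ of later scales $(\omega',S')$, where $\omega'=S'=0$ for the origin. By (i),

$$f_j-l_i(x_j)\ge c\omega S-C\omega S',\qquad f_i-l_j(x_i)\ge c\omega S-C\omega'S.$$

Both are at least $c\omega S/2\ge c\omega^2/2$ if the integers increase fast enough. So (4.2) holds for the union, and a convex extension exists. It has its minimum at the origin. Adding the squared distance to a ball that contains all the data gives a function $f$ satisfying Assumption C.

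Fix $\varepsilon_1$ and consider the data for a large $N$ in the sequence, so that $\rho(G_k)=G_k^\mu$. For $k<m$,

$$\rho(G_k)\|s_k\|^2\|d_k\|^2\le C\omega^{\mu+4b}=C\omega^{2+\mu/3}\le-(\sigma-\delta)g_k^Ts_k.$$

By (ii) and (iii), $x_1,\dots,x_m$ is a run.

Suppose that $s=td_m$ is an acceptable step at $x_m$. Since $f$ is convex and $l_{m+1}=l_m$, $f$ is affine on $[x_m,x_{m+1}]$. Hence (1.6) forces $\|s\|\ge\|s_m\|\ge cS$. Convexity also gives $f(x_m+s)-f_m\ge-G_m\|s\|$, so (1.5) forces $G_m^{\mu-1}\|s\|\|d_m\|^2\le1$. But (i) and (iv) give

$$G_m^{\mu-1}\|s\|\|d_m\|^2\ge c\,\omega^{\mu-3}S^5=c\,\omega^{-b},$$

which exceeds $1$ for large $N$. The run therefore breaks down at $x_m$, and its starting point satisfies $\|x_1\|\le CS\to0$. ∎

**Remark:** The two theorems restrict $\mu$ from opposite sides. A guarantee of solvability on convex problems requires $\mu\ge3$. For $n\ge3$, every such choice has a nonconvex worst-case complexity of order at least $\varepsilon^{-7}$, compared with $\varepsilon^{-2}$ for steepest descent.
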